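# Learning mixtures of non-spherical Gaussians: the reach of general position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu and Kakade showed that a mixture of spherical Gaussians with linearly independent means can be learned in polynomial time. We show that sphericity can be replaced by a bound on the dimension of the span of the covariances. If they lie in an arbitrary unknown space of dimension $r$, then all parameters can be computed by linear algebra from moments of order $O(r^3)$. No separation is needed, and for fixed $r$ the time and sample size are polynomial in the dimension, the number of components and the condition number. Conversely, no polynomial sample bound holds when $r$ is unbounded, even for axis-aligned Gaussians. For axis-aligned Gaussians we locate the threshold: polynomial learning is possible when the coherence of the means is below $1/2$, and impossible above it.

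## 1 Introduction

In the worst case, learning a mixture of Gaussians requires a sample size exponential in the number of components (Moitra and Valiant, 2010). Hsu and Kakade (2013) showed that this barrier disappears when the means are linearly independent and the covariances are spherical. They noted that independent component analysis (ICA) tolerates Gaussian noise of unknown shape, and left the corresponding question for mixtures open. This paper determines when the sphericity assumption can be removed.

Let $h\in[k]$ have $\Pr(h=i)=w_i$. Given $h=i$, let $x\in\mathbb R^d$ have distribution $\mathcal N(\mu_i,\Sigma_i)$, where $\Sigma_i\succeq0$. Write $A:=[\mu_1|\cdots|\mu_k]$. The task is to estimate every $(w_i,\mu_i,\Sigma_i)$ from independent copies of $x$. The first condition below is that of Hsu and Kakade. The second replaces sphericity.

**Condition 1 (Non-degeneracy).** $A$ has rank $k$, and every $w_i$ is positive.

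**Condition 2 ($r$-parameter noise).** The matrices $\Sigma_1,\dots,\Sigma_k$ span a linear space of dimension at most $r$, where $1\le r\le k$.

The space is not known to the learner, and nothing is assumed to be random or generic. The case $r=1$ covers spherical covariances, a common unknown covariance, and covariances $\sigma_i^2\Sigma$ of unknown shape and scale. Larger $r$ covers $r$ distinct unknown covariance matrices, as well as $r$ unknown noise sources whose strengths vary across components.

Throughout, $\kappa\ge2$ is a known upper bound on $\|\mu_i\|_2$, $\|\Sigma_i\|_2$, $1/w_i$ and $1/\varsigma_k[A]$, where $\varsigma_k$ is the $k$-th largest singular value. There are three results.

- Under Conditions 1 and 2, the parameters can be learned to accuracy $\varepsilon$ from $(d\kappa)^{O(r^3)}\varepsilon^{-2}$ samples, in time polynomial in this number (Theorem 3). The exponent does not depend on $k$.
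- The exponent of $\kappa$ must be $\Omega(\log r/\log\log r)$, even for diagonal covariances (Theorem 5). So the two conditions guarantee polynomial learning if and only if $r$ is bounded.
- For diagonal covariances with unrestricted $r$, the threshold for polynomial learning is coherence $1/2$ (Theorems 4 and 5).

**Related work.** The general estimators of Belkin and Sinha (2010) and Moitra and Valiant (2010) are polynomial only for fixed $k$. A recent density estimator for general mixtures has an exponent polynomial in $1/\min_iw_i$ (arXiv:2612.38154). Polynomial-time density estimation is available when the covariance is known (Do and Dao, 2026). Ge, Huang and Kakade (2015) learn general mixtures in polynomial time when the covariances are randomly perturbed and $d=\Omega(k^2)$. Garg, Kayal and Saha (2020) decompose the exact moments of zero-mean mixtures with non-degenerate covariances. Taveira Blomenhofer (2023) proves generic identifiability from sixth moments.

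A common covariance does not affect higher cumulants, just as in ICA. Agostini, Améndola and Ranestad (2021) use this to study generic identifiability. Building on Buhai and Steurer (2023), Anderson et al. (2024) cluster separated mixtures with a common covariance. They do not need Condition 1, but their running time is superpolynomial. Cumulants stop removing the noise once two different covariances are present. To our knowledge, no worst-case polynomial bound under Condition 1 was known even in that case.

For conditionally independent coordinates, the multi-view method of Anandkumar, Hsu and Kakade (2012) applies at coherence $O(1/\log k)$; see Lemma 1 of Hsu and Kakade (2013). Jain and Oh (2014) complete the moment tensors under an incoherence assumption. Guo, Nie and Yang (2022) treat generic diagonal mixtures with $k$ up to about $d/2$. The first step in our proof of Theorem 4 is a stable form of a theorem of Saunderson et al. (2012), that minimum trace factor analysis succeeds at coherence below $1/2$.

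Isolating a component by applying differential operators to a generating function is an idea of Liu and Moitra (2021). Their operators remove components one at a time, so the order grows with $k$. Our main step removes all but $O(r)$ components at once. The estimator is an analogue of Prony's method, and is related to the use of spaces of derivatives by Garg, Kayal and Saha. Bounding an order of vanishing by a Wronskian is classical.

## 2 Moment-based estimation

The moment generating function of $x$ is
$$F(t)=\sum_{i=1}^kw_if_i(t),\qquad f_i(t):=\exp\bigl(\mu_i^\top t+\tfrac12t^\top\Sigma_it\bigr).$$

An *operator* is a finite sum $P=\sum c_{\alpha\beta}t^\alpha\partial^\beta$. Its degree is the largest $|\alpha|+|\beta|$ that occurs. Note that $Pf_i=pf_i$ for a polynomial $p$ with $\deg p\le\deg P$. For a polynomial or an operator, $\|\cdot\|$ is the Euclidean norm of the coefficients. For a power series $G$, let $[G]_n$ be its truncation at degree $n$, and let $\|G\|_n:=\|[G]_n\|$. We write $a\lesssim b$ for $a\le(d\kappa)^{O(r^3)}b$, and set
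$$R:=17(r+1)^2,\qquad m:=(2r+4)R .$$

Let $\mathcal S$ be the linear space of real polynomials $G$ of degree at most $m+R$ such that
$$[PF]_m=0\ \Longrightarrow\ [PG]_m=0\qquad\text{for every operator $P$ of degree at most $R$.}$$
This space can be computed by linear algebra from the moments of $x$ of order at most $m+R=O(r^3)$.

**Theorem 1 (Observable moment structure).** *Assume Conditions 1 and 2. The linear system*
$$[\partial_aF]_m=\Bigl[G_a+\sum_{b=1}^dt_bG_{ab}\Bigr]_m\quad(a\in[d]),\qquad G_a,G_{ab}\in\mathcal S,\tag{1}$$
*has a solution. Given any solution, define*
$$(M_1)_{abc}:=\partial_cG_{ab}(0),\qquad(M_2)_{ab}:=\partial_bG_a(0),\qquad(M_3)_{abc}:=\partial_b\partial_cG_a(0)-\partial_aG_{bc}(0).$$
*Then*
$$M_1=\sum_iw_i\,\Sigma_i\otimes\mu_i,\qquad M_2=\sum_iw_i\,\mu_i\otimes\mu_i,\qquad M_3=\sum_iw_i\,\mu_i\otimes\mu_i\otimes\mu_i .$$

*Remark 1.* The proofs use less than Condition 2. They only need a matrix $B$ with $A^\top B=I$ and $\|B\|_2\le\kappa$ such that $\Sigma_1B,\dots,\Sigma_kB$ span at most $r$ dimensions. For example, consider a mixture of factor analyzers, $\Sigma_i=L_iL_i^\top+\sigma_i^2\Psi$. It is covered with $r=1$ if the means are linearly independent modulo the span of the columns of all the $L_i$. Affinely independent means are also covered, by appending the constant coordinate $1$ to $x$.

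The proof rests on two lemmas, which are proved in Appendix A under the same conditions. In both, the degrees do not depend on $k$.

**Lemma 1 (Isolation).** *For each $i$ there is a real operator $P_i$ of degree less than $R$ with $\|P_i\|\lesssim1$ and $P_iF=w_if_i$.*

**Lemma 2 (Independence).** *If $p_1,\dots,p_k$ are polynomials of degree at most $R$, then $\max_i\|p_i\|\lesssim\|\sum_ip_if_i\|_m$.*

*Proof of Theorem 1.* We establish two inequalities, which are used again for finite samples.

Let $\deg P\le R$, and write $Pf_i=p_if_i$. Lemma 2, applied to $PF=\sum_iw_ip_if_i$, gives
$$\|Pf_i\|_m\lesssim\|PF\|_m\qquad(i\in[k]).\tag{2}$$

Next, for every polynomial $G$ there are scalars $\lambda_i$ with
$$\Bigl\|G-\sum_i\lambda_if_i\Bigr\|_m\lesssim e(G):=\max\{\|PG\|_m:\ PF=0,\ \deg P\le R,\ \|P\|\le1\}.\tag{3}$$
To see this, put $\nabla_{i,a}:=\partial_a-(\mu_i+\Sigma_it)_a$, so that $\nabla_{i,a}(gf_i)=(\partial_ag)f_i$. By Lemma 1, the operators $\nabla_{i,a}P_i$ and $1-\sum_iP_i$ annihilate $F$. They have degree at most $R$ and norm $\lesssim1$. The first kind gives $\|\partial_a(f_i^{-1}P_iG)\|_m\lesssim e(G)$ for every $a$. Hence $\|P_iG-\lambda_if_i\|_m\lesssim e(G)$, where $\lambda_i:=(P_iG)(0)$. The second kind gives $\|G-\sum_iP_iG\|_m\lesssim e(G)$. This proves (3).

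By (2), each $[f_i]_{m+R}$ lies in $\mathcal S$. Since $\partial_aF=\sum_iw_i(\mu_i+\Sigma_it)_af_i$, system (1) is solved by the truncations of
$$G_a^*:=\sum_iw_i(\mu_i)_af_i,\qquad G_{ab}^*:=\sum_iw_i(\Sigma_i)_{ab}f_i .$$

Now take any solution. By (3), $G_a$ and $G_{ab}$ agree up to degree $m$ with some combinations $\sum_i\lambda_{a,i}f_i$ and $\sum_i\lambda_{ab,i}f_i$. So the series
$$\sum_i\Bigl(w_i(\mu_i+\Sigma_it)_a-\lambda_{a,i}-\sum_b\lambda_{ab,i}t_b\Bigr)f_i\tag{4}$$
vanishes up to degree $m$. By Lemma 2, each polynomial in parentheses is zero. Thus $G_a$ and $G_{ab}$ agree with $G_a^*$ and $G_{ab}^*$ up to degree $m$. The formulas follow from $\nabla f_i(0)=\mu_i$ and $\nabla^2f_i(0)=\mu_i\mu_i^\top+\Sigma_i$. ∎

The tensors $M_2$ and $M_3$ have the same form as in the spherical case, so the spherical decomposition applies to them. For a third-order tensor $T$, let $T(\theta)$ denote its contraction with $\theta\in\mathbb R^d$ in the last index.

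**Theorem 2 (Moment-based estimator).** *In the setting of Theorem 1, let $\theta$ be such that the numbers $\theta^\top\mu_i$ are distinct and non-zero. Let $(\lambda_i,v_i)$ be the eigenpairs of $M_2^{\dagger1/2}M_3(\theta)M_2^{\dagger1/2}$ with $\lambda_i\ne0$. Then, up to a permutation,*
$$\mu_i=\frac{\lambda_i\,M_2^{1/2}v_i}{\theta^\top M_2^{1/2}v_i},\qquad w=A^\dagger\,\mathbb E[x],\qquad\Sigma_i=\frac1{w_i}M_1\bigl((A^\dagger)^\top e_i\bigr).$$

*Proof.* The first formula is from Theorem 2 of Hsu and Kakade (2013), whose proof uses only the form of $M_2$ and $M_3$. The other two follow from $A^\dagger\mu_j=e_j$. ∎

With empirical moments, the space $\mathcal S$ need not be stable, because the matrix that defines it need not have a spectral gap. Appendix C avoids this by replacing (1) with a regularized least squares problem, and proves the following.

**Theorem 3 (Finite sample bound).** *Assume Conditions 1 and 2, and let $\varepsilon,\delta\in(0,1)$. Given $k$, $r$ and $\kappa$, the algorithm of Appendix C uses*
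$$N=(d\kappa)^{O(r^3)}\,\varepsilon^{-2}\log(2/\delta)$$
*samples and $\operatorname{poly}(N)$ arithmetic operations. With probability at least $1-\delta$, after a permutation, its output satisfies*
$$|\hat w_i-w_i|\le\varepsilon,\qquad\|\hat\mu_i-\mu_i\|_2\le\varepsilon,\qquad\|\hat\Sigma_i-\Sigma_i\|_2\le\varepsilon\qquad(i\in[k]).$$

## 3 Discussion

**Axis-aligned covariances.** Diagonal covariances can span $k$ dimensions, so Theorem 3 gives no polynomial bound for them. Let $\Pi$ be the orthogonal projector onto the range of $A$, and let $\operatorname{coherence}(A):=\max_j\Pi_{jj}$. The multi-view method assumes that this quantity is small. The next two theorems show that some such assumption is necessary, and identify the critical value. They are proved in Appendix B.

**Theorem 4.** *Assume Condition 1. Suppose that every $\Sigma_i$ is diagonal and that $\operatorname{coherence}(A)\le1/2-\gamma$ for some $\gamma>0$. Then the guarantee of Theorem 3 can be achieved from moments of order at most three, with $N=\operatorname{poly}(d,\kappa,1/\gamma)\,\varepsilon^{-2}\log(2/\delta)$ samples and $\operatorname{poly}(N)$ time.*

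**Theorem 5.** *Let $\gamma\in(0,1/2]$, and let $L\ge2$ be an integer. There are $k\le d\le(2L)^{O(L/\gamma)}$ and $c>0$ with the following property. For all sufficiently small $\rho>0$, there are two mixtures of $k$ axis-aligned Gaussians in $\mathbb R^d$ such that:*

1. *In both mixtures, all weights are at least $c$, all variances lie in $[1,2]$, all means have norm at most $1$, $\varsigma_k[A]\ge c\rho$, and $\operatorname{coherence}(A)\le1/2+\gamma$.*
2. *Their largest weights differ by at least $c$, and some mean of the second is at distance at least $c\rho$ from every mean of the first.*
3. *Their total variation distance is at most $\rho^L/c$.*

**The exponent.** In Theorem 5, $d$ and $k$ stay fixed as $\rho\to0$, and one may take $\kappa=\Theta(1/\rho)$. Distinguishing the two mixtures takes $\Omega(\kappa^L)$ samples, and hence so does estimating the weights to a constant accuracy. With $\gamma=1/2$ we have $r\le k\le(2L)^{O(L)}$. The exponent in Theorem 3 must therefore be $\Omega(\log r/\log\log r)$.

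We have not closed the gap between this bound and $O(r^3)$, and we have not settled the case of coherence exactly $1/2$. The constants in Theorem 3 are large. For spherical noise, the third-order estimator of Hsu and Kakade remains far more practical.

**Non-degeneracy.** Condition 1 cannot be dropped from Theorem 3, even for $r=1$. With a common unknown covariance and collinear means, statistical query algorithms have complexity $d^{\Omega(k)}$ in high dimension (Diakonikolas, Kane and Stewart, 2017). The complexity is still $d^{\Omega(\log k)}$ when the weights are equal (Diakonikolas et al., 2025). Theorem 3 shows that general position precludes these barriers too.

## A Isolation and independence

### A.1 Notation and basic bounds

Fix $B:=(A^\dagger)^\top$, so that $A^\top B=I$ and $\|B\|_2\le\kappa$. Fix $Q_1,\dots,Q_r\in\mathbb R^{d\times k}$ whose span contains every $\Sigma_iB$.

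Every degree $n$ that occurs is $O(r^3)=O(d^3)$. So $n!$ and the number of monomials of degree at most $n$ are both $(d\kappa)^{O(n)}$. It follows that $\|f_i^{\pm1}\|_n\le(d\kappa)^{O(n)}$. It also follows that each of these operations, at total degree $n$, increases norms by a factor of at most $(d\kappa)^{O(n)}$: multiplying polynomials, composing operators, applying an operator to a truncated series, and substituting an affine map with entries of size $(d\kappa)^{O(1)}$. We use these bounds without comment.

Write $\|p\|_{\ell_1}$ for the sum of the moduli of the coefficients of $p$. Let $\mathbb T^d\subset\mathbb C^d$ be the set of points whose coordinates all have modulus one.

**Lemma 3 (A good point).** *Let $I\subseteq[k]$ have at most $2r+1$ elements, and let $p_j$, $j\in I$, be polynomials of degree at most $R$. There is $t_0\in\mathbb T^d$ such that*
$$\prod_{j:\,p_j\ne0}\frac{|p_j(t_0)|}{\|p_j\|_{\ell_1}}\gtrsim1,\qquad|(\mu_i-\mu_j)^\top t_0|\ge(d\kappa)^{-O(1)}\quad(i\ne j\in I).$$
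*Each factor in the product is at most one, so also $|p_j(t_0)|\gtrsim\|p_j\|$ for every $j\in I$.*

*Proof.* Draw $t_0$ uniformly from $\mathbb T^d$. The standard bound for the Mahler measure says that every coefficient of $p$ has modulus at most $(d+1)^{\deg p}\exp(\mathbb E\log|p(t_0)|)$ (Krick, Pardo and Sombra, 2001). So the non-negative variable $\sum_j\log(\|p_j\|_{\ell_1}/|p_j(t_0)|)$ has mean $O(rR\log(d+1))$. By Markov's inequality, the first claim holds with probability at least $3/4$.

Since $(Be_i)^\top(\mu_i-\mu_j)=1$, some coordinate of $\mu_i-\mu_j$ has modulus at least $1/(d\kappa)$. Conditioning on the other coordinates of $t_0$ gives $\Pr[|(\mu_i-\mu_j)^\top t_0|\le u/(d\kappa)]\le u$. Take $u=1/(4|I|^2)$ and apply a union bound. ∎

### A.2 A Wronskian bound

Let $W$ denote the Wronskian. The next bound is uniform in the quadratic coefficients, which may be equal or arbitrarily close.

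**Lemma 4.** *Let $g_1,\dots,g_n\in\mathbb C[s]$ have degree at most two, with $|g_i'(0)-g_j'(0)|\ge\gamma$ for $i\ne j$, where $0<\gamma\le1$. Let $p_1,\dots,p_n\in\mathbb C[s]$ be non-zero and of degree at most $q$. Put $D:=nq+n^2$. Then*
$$\omega:=e^{-(g_1+\dots+g_n)}\,W(p_1e^{g_1},\dots,p_ne^{g_n})$$
*is a polynomial of degree at most $D$, and $\|\omega\|\ge(\gamma/(2D))^{O(D)}\prod_i\|p_i\|$.*

*Proof.* The polynomial $e^{-g_i}\partial^l(p_ie^{g_i})$ has degree at most $q+l$, which gives the degree bound.

Put $\ell_{ij}:=g_i'-g_j'$, $\Delta:=\gamma/(4D+2)$ and $T:=4D/\Delta$. The $p_i$ and the $\ell_{ij}$ have at most $D$ zeros in total. So one of the $D+1$ disjoint open discs of radius $2T$ centered at $0,4T,\dots,4DT$ contains none of these zeros. Call its center $s_0$. For $|s-s_0|\le T$ we have
$$\Bigl|\frac{p_i'}{p_i}\Bigr|\le\frac qT,\qquad\Bigl|\frac{\ell_{ij}'}{\ell_{ij}}\Bigr|\le\frac1T,\qquad|\ell_{ij}(s)|\ge\frac{|\ell_{ij}(0)|}{1+|s|/T}\ge\Delta .$$
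Factoring $p_i$ also gives $\|p_i\|\le\max_{|s|=1}|p_i(s)|\le(2D+2)^q|p_i(s_0)|$.

Define $\varphi_i^{(1)}:=p_ie^{g_i}$, and for $i>j$ define
$$\varphi_i^{(j+1)}:=\bigl(\partial-(\log\varphi_j^{(j)})'\bigr)\varphi_i^{(j)} .$$
This is Gaussian elimination on the Wronskian matrix, so $W=\prod_j\varphi_j^{(j)}$.

Write $(\log\varphi_i^{(j)})'=g_i'+e_i^{(j)}$. We claim that on the disc of radius $T(1-(j-1)/n)$ about $s_0$, each $\varphi_i^{(j)}$ with $i\ge j$ is holomorphic and has no zeros, and
$$|e_i^{(j)}|\le\frac{q+(j-1)(n+1)}T\le\frac DT=\frac\Delta4 .$$
This holds for $j=1$. If it holds for $j$, then
$$\varphi_i^{(j+1)}=\ell_{ij}\,(1+u)\,\varphi_i^{(j)},\qquad u:=\frac{e_i^{(j)}-e_j^{(j)}}{\ell_{ij}},\qquad|u|\le\frac12 .$$
On the next smaller disc, Cauchy's estimate gives $|u'/(1+u)|\le n/T$. Therefore $|e_i^{(j+1)}-e_i^{(j)}|\le(n+1)/T$, which proves the claim.

The last display now gives $|\omega(s_0)|\ge(\Delta/2)^{n(n-1)/2}\prod_i|p_i(s_0)|$. Finally, $|\omega(s_0)|\le(1+|s_0|)^D\|\omega\|$ and $|s_0|=O(D^3/\gamma)$. ∎

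### A.3 Proof of Lemma 1

*Step 1: few components.* Let $\Phi=\sum_{j\in I}p_jf_j$, where $|I|\le r+1$ and the $p_j$ are real polynomials of degree at most $r$. Suppose that $p_i\ne0$. We construct a real operator $P$ with
$$P\Phi=f_i,\qquad\deg P\le8(r+1)^2,\qquad\|P\|\lesssim1/\|p_i\| .$$

Discard the zero terms, and put $\bar p_j:=p_j/\|p_j\|$. Let $y\in\mathbb R^k$ take the values $1,\dots,|I|$ on $I$ and vanish elsewhere. Put $v:=By$, so that $\mu_j^\top v=y_j$.

Form the Wronskian of the functions $\bar p_jf_j$ with respect to the derivative in direction $v$. It equals $\omega\prod_jf_j$ for a polynomial $\omega(t)$ of degree at most $D_0:=2(r+1)^2$. Replace the function $\bar p_if_i$ in this Wronskian by an indeterminate function, and divide by $\prod_{j\ne i}f_j$. This defines an operator $E$ with $\deg E\le D_0$ and $\|E\|\lesssim1$. By multilinearity,
$$E\Phi=\|p_i\|\,\omega f_i .$$

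We next show that $\|\omega\|\gtrsim1$. Choose $\vartheta=(d\kappa)^{-O(1)}$ so small that $|v^\top\Sigma_jt|\le1/4$ for all $j$ and all $t\in\vartheta\mathbb T^d$. Lemma 3, applied to the polynomials $\bar p_j(\vartheta t)$, gives $t_0\in\vartheta\mathbb T^d$ with $\prod_j|\bar p_j(t_0)|\gtrsim1$. On the line $t_0+sv$, the exponent of $f_j$ has derivative $y_j+v^\top\Sigma_jt_0$ at $s=0$. These numbers are at least $1/2$ apart. By Lemma 4, the restriction of $\omega$ to the line has norm $\gtrsim1$, and hence so does $\omega$.

Choose a coefficient $\omega_\alpha$ with $|\omega_\alpha|\gtrsim1$. Taylor's formula gives
$$\sum_{|\beta|\le D_0}\frac{(-t)^\beta}{\beta!}\,\partial^{\alpha+\beta}\omega(t)=\alpha!\,\omega_\alpha .$$
Replace each $\partial_a$ on the left by $\nabla_{i,a}=\partial_a-(\mu_i+\Sigma_it)_a$. The result is an operator of degree at most $3D_0$ that sends $\omega f_i$ to $\alpha!\,\omega_\alpha f_i$. Composing it with $E$ and rescaling gives $P$.

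*Step 2: reduction to few components.* Let $I$ be any set of $r+1$ indices. Consider the $r$ equations
$$t^\top Q_l\,c(t)=0\qquad(l\in[r])$$
for a vector $c(t)$ supported on $I$. There are $r+1$ unknowns, and the coefficients are linear forms in $t$. Cramer's rule, applied to a maximal non-singular minor, gives a non-zero solution in real polynomials of degree at most $r$. Scale it so that $\max_j\|c_j\|=1$, and let $i\in I$ attain the maximum.

The operator $V:=(Bc(t))^\top\nabla$ has degree at most $r+1$ and norm $\lesssim1$. For every $j\in[k]$,
$$Vf_j=(\mu_j+\Sigma_jt)^\top Bc(t)\,f_j=c_j(t)f_j .$$
Thus $VF=\sum_{j\in I}w_jc_jf_j$. By Step 1, there is an operator $P_i$ with $P_iF=w_if_i$, of norm $\lesssim1$ and degree at most $8(r+1)^2+r+1$.

Call an index *good* if it has such an operator. Every set of $r+1$ indices contains a good one, so at most $r$ indices are not good. This is trivially true if $k\le r$. The operator $1-\sum_{i\text{ good}}P_i$ sends $F$ to $\sum_{j\text{ not good}}w_jf_j$. One more application of Step 1 isolates each remaining component. The total degree is at most $16(r+1)^2+r+1<R$. ∎

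### A.4 Proof of Lemma 2

Put $\Phi:=\sum_jp_jf_j$, $n:=2r+1$ and $D:=nR+n^2$. Note that $D+n+2R+1\le m$.

*Step 1: few components on a line.* Let $|I|\le n$, and let $t_0\in\mathbb T^d$ separate the means in $I$ as in Lemma 3. Let $\varphi(s)=\sum_{j\in I}\pi_j(s)f_j(st_0)$, where $\deg\pi_j\le R$. We claim that
$$\|\pi_i\|\lesssim\|\varphi\|_{D+n}\qquad(i\in I).\tag{5}$$

Discard the zero terms and normalize the others. As in Section A.3, the Wronskian in $s$ gives an operator $E$ of order less than $n$ and norm $\lesssim1$ such that
$$\|\pi_i\|\,\omega(s)=f_i(st_0)^{-1}(E\varphi)(s).$$
By Lemma 4, $\omega$ is a polynomial of degree at most $D$ with $\|\omega\|\gtrsim1$. The terms of degree at most $D$ on the right depend only on $[\varphi]_{D+n}$. This proves (5).

*Step 2: reduction to few components.* Let $I$ be any set of $2r+1$ indices, and take $t_0$ from Lemma 3. Consider the $2r$ homogeneous equations
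$$y^\top B^\top Q_l\,y=0,\qquad t_0^\top Q_l\,y=0\qquad(l\in[r])$$
for $y\in\mathbb C^k$ supported on $I$. There are more unknowns than equations, so they have a non-zero complex solution. Scale it so that an entry $y_i$ of largest modulus equals $1$, and put $v:=By$. Then $v^\top\Sigma_jv=t_0^\top\Sigma_jv=0$ for every $j\in[k]$. Hence
$$f_j(st_0+uv)=f_j(st_0)\,e^{y_ju}\qquad(j\in[k]).$$

Let $\chi(z)$ be $z^{R+1}$ times the Taylor polynomial of degree $R$ of $z^{-R-1}$ at $z=1$. It has degree $2R+1$ and coefficients of size $2^{O(R)}$. Moreover,
$$\chi\equiv0\pmod{z^{R+1}},\qquad\chi\equiv1\pmod{(z-1)^{R+1}} .$$
For a polynomial $p(u)$ of degree at most $R$, we have $\chi(\partial_u)(pe^{y_ju})=e^{y_ju}\chi(y_j+\partial_u)p$. This is zero if $y_j=0$, and it equals $pe^u$ if $y_j=1$. Therefore
$$\varphi(s):=\chi(\partial_u)\Phi(st_0+uv)\big|_{u=0}=\sum_{j\in I}\pi_j(s)f_j(st_0),$$
where $\deg\pi_j\le R$ and $\pi_i(s)=p_i(st_0)$. By Lemma 3 and (5),
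$$\|p_i\|\lesssim|p_i(t_0)|\lesssim\|\pi_i\|\lesssim\|\varphi\|_{D+n}\lesssim\|\Phi\|_m .$$

So every set of $2r+1$ indices contains one that satisfies this bound, and at most $2r$ indices violate it. Subtract from $\Phi$ all terms that satisfy it. The remainder $\Phi'$ has at most $2r$ terms, and $\|\Phi'\|_m\lesssim\|\Phi\|_m$. Choose a new $t_0$ for these terms by Lemma 3, and apply (5) to $\Phi'(st_0)$. This bounds the remaining $\|p_j\|$. ∎

## B The coherence threshold

### B.1 Proof of Theorem 4

Suppose that all moments of order at most three are known to within $\eta$. We compute the tensors $M_1$, $M_2$ and $M_3$ in the conclusion of Theorem 1 to within $\operatorname{poly}(d,\kappa,1/\gamma)\,\eta$. The sampling bound and the last step of Appendix C then finish the proof.

*The matrix $M_2$.* For $j\ne l$ we have $(M_2)_{jl}=\mathbb E[x_jx_l]$. Consider the positive semidefinite matrices whose off-diagonal entries are within $\eta$ of the estimates of these moments. The matrix $M_2$ is one of them. By semidefinite programming, find one, $\hat M_2$, whose trace is within $\eta$ of the minimum.

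Write $\hat M_2-M_2=\operatorname{diag}(u)+E$, where $E$ has zero diagonal. Then $\|E\|_2\le2d\eta$ and $\|u^+\|_1\le\|u^-\|_1+\eta$, where $u^\pm$ are the positive and negative parts of $u$.

We have $(I-\Pi)M_2=0$, and the diagonal of $(I-\Pi)\hat M_2(I-\Pi)$ is non-negative. Hence, for each $j$,
$$(1-\Pi_{jj})^2\,u_j^-\le\sum_{l\ne j}\Pi_{jl}^2\,u_l^++2d\eta .$$
Now $(1-\Pi_{jj})^2\ge1/4+\gamma$, while $\sum_{j\ne l}\Pi_{jl}^2=\Pi_{ll}(1-\Pi_{ll})\le1/4$. Summing over $j$ gives
$$(\tfrac14+\gamma)\|u^-\|_1\le\tfrac14\|u^+\|_1+2d^2\eta .$$
Thus $\|u\|_1=O(d^2\eta/\gamma)$. Since $\varsigma_k[M_2]\ge\kappa^{-3}$, the top $k$ eigenvectors of $\hat M_2$ also give $\Pi$ to the required accuracy.

*The tensors $M_3$ and $M_1$.* Let $y$ lie in the range of $A$, and let $J$ be a set of at most two coordinates. From $y=\Pi y$ we get
$$(I-\Pi_{JJ})\,y_J=\Pi_{JJ^c}\,y_{J^c},\qquad\|\Pi_{JJ}\|_2\le\operatorname{tr}\Pi_{JJ}\le1-2\gamma .$$
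So any two missing entries of $y$ can be restored stably. We apply this three times.

First, for $j\ne l$, the entries of the fiber $(M_3)_{\cdot jl}$ outside $\{j,l\}$ are moments of $x$, so we obtain these fibers. By symmetry they contain all entries of $(M_3)_{\cdot jj}$ except the $j$-th, so we obtain all of $M_3$. Finally, for $l\ne j$ we have $(M_1)_{jjl}=\mathbb E[x_j^2x_l]-(M_3)_{jjl}$. This determines the fibers $(M_1)_{jj\cdot}$, and the other entries of $M_1$ are zero. ∎

### B.2 Proof of Theorem 5

We first build a block of components whose total weight can change without changing any non-constant multilinear moment. The other moments of the block do change. That change is cancelled by much smaller changes in further blocks, and so on down a tree.

**Lemma 5.** *Let $q\ge1$ and $n:=2q-1$. For $\theta$ near $0$ there are positive measures $\nu_\theta=\sum_{i=1}^qu_i(\theta)\,\delta_{y_i(\theta)}$ on $\mathbb R^n$, smooth in $\theta$, such that:*

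1. *$u_i(0)=1/q$, and $\nu_\theta$ has total mass $1+\theta$.*
2. *$\int\prod_{j\in S}y_j\,d\nu_\theta$ does not depend on $\theta$, for every non-empty $S\subseteq[n]$.*
3. *$Y(\theta):=[y_1(\theta)|\cdots|y_q(\theta)]$ has rank $q$ and coherence $q/n$ at $\theta=0$, and $Y(\theta)\ne Y(0)$ for $\theta\ne0$.*

*Proof.* Fix distinct reals $z_1,\dots,z_q,a_1,\dots,a_n$, and set $(y_i)_j:=s_j/(z_i-a_j)$. Any $q$ rows of a Cauchy matrix with $q$ columns are linearly independent. By Forster's theorem (2002), $n$ vectors in $\mathbb R^q$ with this property can be linearly transformed and then rescaled to unit length so that their outer products sum to $(n/q)I$. So the scalars $s_j>0$ can be chosen to give coherence $q/n$.

By partial fractions, each moment in item 2 is a fixed linear combination of the numbers $S_j:=\sum_iu_i/(z_i-a_j)$. Consider the map
$$(u,z)\mapsto\Bigl(\sum_iu_i,\ S_1,\dots,S_n\Bigr)$$
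near the chosen point of $\mathbb R^{2q}$. Let $(\dot u,\dot z)$ lie in the kernel of its Jacobian. The rational function
$$a\mapsto\sum_i\Bigl(\frac{\dot u_i}{z_i-a}-\frac{u_i\dot z_i}{(z_i-a)^2}\Bigr)$$
then vanishes at the $2q-1$ points $a_j$. Its numerator has degree at most $2q-2$, because $\sum_i\dot u_i=0$. So it is zero, and $\dot u=\dot z=0$.

The inverse function theorem now gives a smooth curve along which the mass is $1+\theta$ and the $S_j$ are constant. If $Y(\theta)=Y(0)$, the first moments force $u(\theta)=u(0)$, and so $\theta=0$. ∎

Fix $q:=\lceil1/\gamma\rceil$, so that $q/n<1/2+\gamma$. Below, implied constants may depend on everything except $\rho$ and $\theta$.

*The mixtures.* Take two rooted trees of depth $L$. The children of each internal node are labelled by the pairs $(a,b)\in\{0,1\}^n\times\{0,\dots,L-1\}^n$. Each node $v$, at depth $|v|$, owns $n$ coordinates $t_v$ and $q$ components. Thus $k\le d\le(2L)^{O(L/\gamma)}$.

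For a constant $\beta>1$ chosen below, define entrywise
$$\xi_v:=\rho\,\beta^{|v|}t_v,\qquad\tau_v:=\rho\,\beta^{2|v|}t_v^2,\qquad\text{so that}\qquad\xi_v^2=\rho\,\tau_v .$$
Put $\psi_v:=1$ at the roots. For the child $v'$ of $v$ labelled $(a,b)$, put $\psi_{v'}:=\psi_v\exp(a^\top\xi_v+b^\top\tau_v)$. Given small numbers $\theta_v$, the function
$$e^{\|t\|_2^2/2}\sum_v\psi_v\int e^{y^\top\xi_v}\,d\nu_{\theta_v}(y)\tag{6}$$
is, after normalization, the moment generating function of a mixture of $k$ axis-aligned Gaussians.

The first mixture has every $\theta_v=0$. The second has $\theta_v=\theta_*$ and $\theta_v=-\theta_*$ at the two roots, for a small constant $\theta_*>0$. Its other values, chosen below, satisfy $\theta_v=O(\rho^{|v|})$.

*Items 1 and 2.* Divide the columns of $A$ that belong to $v$ by $\rho\beta^{|v|}$. The result is a block diagonal matrix with blocks $Y(\theta_v)$, plus entries of size at most $1/\beta$. Choose $\beta$ large and $\theta_*$ small. By continuity, $\varsigma_k[A]=\Omega(\rho)$ and the coherence is at most $1/2+\gamma$. The rest of item 1 is immediate for small $\rho$.

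The first mixture has equal weights, while the second has a weight of at least $(1+\theta_*/2)/k$. By item 3 of Lemma 5, some mean at the first root moves by $\Omega(\rho)$. Since $\theta_*$ is small, it remains at distance $\Omega(\rho)$ from the other means of the first mixture. This gives item 2.

*One cancellation step.* Define
$$\Delta_\theta(\xi):=\int e^{y^\top\xi}\,d(\nu_\theta-\nu_0)(y)-\theta .$$
By Lemma 5, every monomial of $\Delta_\theta$ is divisible by some $\xi_j^2$, and its coefficient is $O(|\theta|)$.

Let $\operatorname{red}_\rho$ be the linear map on power series in $(\xi,\tau)$ that replaces each $\xi_j^2$ by $\rho\tau_j$ and then deletes all multiples of each $\tau_j^L$. Its range is spanned by the $(2L)^n$ monomials $\xi^a\tau^b$, and its matrix is polynomial in $\rho$. At $\rho=0$, the images of the $(2L)^n$ functions $e^{a^\top\xi+b^\top\tau}$ form a basis of the range, by the Vandermonde determinant. So for small $\rho$ they form a uniformly well-conditioned basis.

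Since $\operatorname{red}_\rho\Delta_\theta=O(\rho|\theta|)$, there are numbers $\lambda_{ab}(\theta)=O(\rho|\theta|)$ such that
$$E_\theta:=\Delta_\theta+\sum_{a,b}\lambda_{ab}(\theta)\,e^{a^\top\xi+b^\top\tau}\qquad\text{satisfies}\qquad\operatorname{red}_\rho E_\theta=0 .$$
As a series in $t_v$, the function $E_\theta(\xi_v,\tau_v)$ therefore has no terms of degree less than $2L$.

For the child $v'$ of $v$ labelled $(a,b)$, set $\theta_{v'}:=\lambda_{ab}(\theta_v)$. Then $\theta_v=O(\rho^{|v|})$, as promised. The values $\pm\theta_*$ at the roots cancel, so the difference between the two functions (6) is
$$e^{\|t\|_2^2/2}\Bigl(\sum_{v\text{ internal}}\psi_v\,E_{\theta_v}(\xi_v,\tau_v)+\sum_{v\text{ leaf}}\psi_v\,\Delta_{\theta_v}(\xi_v)\Bigr).$$

*Item 3.* Each summand is the moment generating function of a signed density, whose $L^1$ norm we bound. The factor $\psi_v$ involves only the coordinates of strict ancestors of $v$, so it does not affect this norm. A leaf contributes $O(|\theta_v|)=O(\rho^L)$, by smoothness in $\theta$.

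For an internal node, suppose that a signed density on $\mathbb R^n$ has moment generating function $g(t)e^{\|t\|_2^2/2}$. By Cauchy–Schwarz and the Hermite expansion, its $L^1$ norm is at most
$$\|g\|_*:=\Bigl(\sum_\alpha\alpha!\,g_\alpha^2\Bigr)^{1/2}.$$
For $g=\exp\sum_j(m_jt_j+s_jt_j^2)$, this norm is uniformly bounded when $|m_j|\le1$ and $|s_j|\le1/4$. If all $m_j$ and $s_j$ are $O(\rho)$, apply this fact to $g(c't/\sqrt\rho)$ for a small constant $c'$. It shows that the part of $g$ of degree at least $2L$ has norm $O(\rho^L)$.

The function $E_{\theta_v}(\xi_v,\tau_v)$ is a bounded linear combination of such exponentials, and its terms of lower degree cancel. So it also contributes $O(\rho^L)$. The two unnormalized mixtures thus differ by $O(\rho^L)$ in $L^1$, and so do their normalizations. ∎

## C Learning algorithm and finite sample analysis

### C.1 Algorithm

For a polynomial $G$, let $H(G)$ be the matrix of the map $P\mapsto[PG]_m$ on operators of degree at most $R$. It depends linearly on $G$. Put $\eta:=\varepsilon\,(d\kappa)^{-Cr^3}$ for a sufficiently large absolute constant $C$.

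1. Estimate each moment of $x$ of order at most $m+R$ by a median of means. Let $\hat F$ be the resulting estimate of $[F]_{m+R}$.
2. Put $K:=(H(\hat F)^\top H(\hat F)+\eta^2I)^{-1/2}$. By linear least squares, find polynomials $G_a,G_{ab}$ of degree at most $m+R$ that minimize
$$\sum_{G\in\{G_a,G_{ab}\}}\|H(G)K\|_{\mathrm F}^2+\eta^{-2}\sum_a\Bigl\|\partial_a\hat F-G_a-\sum_bt_bG_{ab}\Bigr\|_m^2 .\tag{7}$$
3. Form $\hat M_1,\hat M_2,\hat M_3$ from the minimizer as in Theorem 1, and symmetrize the last two.
4. Apply the whitening and eigendecomposition steps of Hsu and Kakade's algorithm to $\hat M_2$ and $\hat M_3$, obtaining the $\hat\mu_i$. Compute $\hat w$ and the $\hat\Sigma_i$ from the formulas of Theorem 2.

### C.2 Proof of Theorem 3

Each monomial in $x$ of degree at most $m+R$ has variance $\lesssim1$, and the number of these monomials is $\lesssim1$. So the stated sample size gives $\|\hat F-F\|_{m+R}\le\eta$ with probability at least $1-\delta/2$. Assume that this holds.

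*The optimal value is small.* Let $G$ be the truncation at degree $m+R$ of $G_a^*$ or $G_{ab}^*$. By (2), every operator $P$ of degree at most $R$ satisfies
$$\|PG\|_m\lesssim\|PF\|_m\lesssim\|P\hat F\|_m+\eta\|P\|\le\sqrt2\,\|K^{-1}P\| .$$
So $\|H(G)K\|_2\lesssim1$. The matrix has dimensions $\lesssim1$, so also $\|H(G)K\|_{\mathrm F}\lesssim1$. These truncations solve (1), so their residuals in (7) are $\lesssim\eta$. Hence the minimum of (7) is $\lesssim1$.

*Every minimizer is accurate.* Let $G$ be one of the polynomials in a minimizer, so that $\|H(G)K\|_2\lesssim1$. If $\deg P\le R$, $PF=0$ and $\|P\|\le1$, then
$$\|PG\|_m\lesssim\|K^{-1}P\|\le\|P(\hat F-F)\|_m+\eta\lesssim\eta .$$
By (3), $G_a$ and $G_{ab}$ are within $\lesssim\eta$, in the norm $\|\cdot\|_m$, of combinations $\sum_i\lambda_{a,i}f_i$ and $\sum_i\lambda_{ab,i}f_i$. The residuals of the minimizer are also $\lesssim\eta$. So the series (4) has norm $\lesssim\eta$ up to degree $m$. Lemma 2 then gives
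$$|\lambda_{a,i}-w_i(\mu_i)_a|\lesssim\eta,\qquad|\lambda_{ab,i}-w_i(\Sigma_i)_{ab}|\lesssim\eta .$$
Therefore $\hat M_1$, $\hat M_2$, $\hat M_3$ and the estimate of $\mathbb E[x]$ all have error at most some $\eta'\lesssim\eta$.

*Recovering the parameters.* We use the perturbation analysis of Hsu and Kakade (2013, Lemmas 9–16), which depends on the data only through the errors in $M_2$ and $M_3$. Since $\varsigma_k[M_2]\ge\kappa^{-3}$, it gives an absolute constant $C_0$ with the following property. If $\eta'\le(d\kappa)^{-C_0}$, then $O(\log(2/\delta))$ random trials return the means, up to a permutation, with error at most $(d\kappa)^{C_0}\eta'$ and with probability at least $1-\delta/2$.

Because $\varsigma_k[A]\ge1/\kappa$ and $w_i\ge1/\kappa$, the formulas for $w$ and $\Sigma_i$ increase the error by a further factor of at most $(d\kappa)^{O(1)}$. For $C$ large enough, all errors are at most $\varepsilon$. Every matrix in the algorithm has size $d^{O(r^3)}$, up to a factor $2^{O(r^3)}$, which gives the bound on the number of operations. ∎
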